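# Tight Bounds on Deterministic Non-clairvoyant Speed Scaling for Weighted Flow Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing weighted flow time plus energy on one speed-scalable processor, when the weight of a job is revealed on arrival but its size stays hidden until completion. For the power function $s^\alpha$ with unbounded speed, Chan, Lam and Lee gave an $8\alpha^2$-competitive algorithm. We show that for $\alpha\ge2$ the optimal deterministic ratio is $\Theta((\alpha/\log\alpha)^{2/3})$, with or without weights. More generally, we determine the optimal deterministic ratio for weighted jobs, up to an absolute constant factor, for every continuous, convex, strictly increasing power function $P$ with $P(0)=0$. The ratio is finite exactly when the speed is unbounded and $P(2s)/P(s)$ is bounded. With a $(1+\epsilon)$-speedup processor, $0<\epsilon\le1$, it is $O(\epsilon^{-2/3})$ for every such $P$, whereas the previous bound was $16(1+\frac1\epsilon)^2$. As the constant in our optimal upper bound is large, we also show that weighted shortest elapsed time first is $(1+e)(\alpha+1)$-competitive for $s^\alpha$, and $2(1+\frac1\epsilon)$-competitive with speedup.

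## 1 Introduction

A processor with dynamic speed scaling can trade performance for energy at any moment. In the model of Yao, Demers and Shenker [15], speed $s$ requires power $s^\alpha$ for some $\alpha>1$. The scheduler decides both what to run and how fast to run it. This paper asks how well these decisions can be made without knowing job sizes, and how the answer depends on the power function.

**Flow and energy.** The flow of a job is the time between its release and its completion. Albers and Fujiwara [1] proposed minimizing total flow plus energy. We study the version in which the flow of each job is multiplied by its weight.

**Clairvoyant scheduling.** When sizes are known on arrival, Bansal, Pruhs and Stein [6] gave a competitive algorithm for weighted flow plus energy. Bansal, Chan and Pruhs [3] sharpened the analysis and introduced arbitrary power functions. These algorithms rely on the remaining work of the jobs.

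**Non-clairvoyant scheduling.** For unit weights, Chan et al. [8] showed that the algorithm LAPS is $O(\alpha^3)$-competitive, which was later improved to $O(\alpha^2/\log\alpha)$ [9]. They also proved a deterministic lower bound of $\Omega(\alpha^{c})$ for every $c<1/3$, and gave a power function that admits no competitive deterministic algorithm.

Chan, Lam and Lee [10] handled arbitrary weights. Their algorithm WLAPS is $8\alpha^2$-competitive. For an arbitrary power function, it is $16(1+\frac1\epsilon)^2$-competitive on a $(1+\epsilon)$-speedup processor, which runs $1+\epsilon$ times faster at the same power. Im et al. [11] extended the bounds $O(\alpha^2)$ and $O(1/\epsilon^2)$ to unrelated machines. To our knowledge, these orders of growth have not been improved, even on one processor. (Azar et al. [2] treat a different model, in which densities rather than weights are known.)

**Our contribution.** We close the gap for deterministic algorithms on one processor. Let $P$ be the power function of the offline schedule and $\hat P\le P$ that of the online algorithm, so $\hat P=P$ means no resource augmentation. Both are continuous, convex and strictly increasing up to a possible maximum speed, infinite beyond it, and zero at $0$. Define the *steepness*

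$$\kappa=\inf\big\{k\ge1:\ \hat P\big((1+k^{-3/2})s\big)\le k\,P(s)\text{ for all }s\ge0\big\}.$$

We give an $O(\kappa)$-competitive algorithm MLY (Theorem 1), and show that every deterministic non-clairvoyant algorithm has ratio $\Omega(\kappa)$ (Theorem 3). The hidden constants are absolute. For $s^\alpha$ with $\alpha\ge 2$, the optimal ratio is thus $\Theta((\alpha/\log\alpha)^{2/3})$. In this case the lower bound uses unit weights, so the gap left by [8, 9] is closed too. We do not address randomized algorithms.

**Table 1.** Deterministic non-clairvoyant ratios for weighted flow plus energy ($\alpha\ge2$, $0<\epsilon\le1$)

| Model | WLAPS [10] | Optimal ratio (new) | WSETF (new) |
|---|---|---|---|
| $s^\alpha$, unbounded speed | $8\alpha^2$ | $\Theta((\frac{\alpha}{\log\alpha})^{2/3})$ | $(1+e)(\alpha+1)$ |
| $s^\alpha$, maximum speed relaxed by a factor $1+\epsilon$ | $8\max(\alpha,1+\frac1\epsilon)^2$ | $\Theta((\frac{\alpha}{\log\alpha}+\frac1\epsilon)^{2/3})$ | $(1+e)(1+\max(\alpha,\frac1\epsilon))$ |
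| Worst convex $P$, $(1+\epsilon)$-speedup | $16(1+\frac1\epsilon)^2$ | $\Theta(\epsilon^{-2/3})$ | $2(1+\frac1\epsilon)$ |

**Implication to shortest elapsed time first.** The constant in Theorem 1 is very large. However, one of our lemmas also gives a short analysis of weighted shortest elapsed time first (WSETF). Its ratios are below those proved for WLAPS for all $\alpha>1$ and $\epsilon>0$ (Theorem 2). An analysis of the unweighted policy under speed scaling was posed as an open problem in [8]. For unit weights and $\alpha=2,3$, the ratios $8$ and $13$ of LAPS in the journal version of [8] remain smaller than ours.

**Techniques and their sources.** MLY is a multilevel feedback algorithm. Its closest relative is Capped Round Robin, which Bruchhold, Eberle, Lindermayr and Skutella [7] designed to get the best ratio, in terms of the number of jobs, for unweighted flow at fixed speed. Three devices of MLY appear there: round robin within a group, letting a small group wait while its neighbor runs, and moving the waiting jobs when a work counter expires. Their parameters depend on a global estimate of the optimum, whereas ours depend on the weights of adjacent levels.

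Our comparison of speeds (Lemma 1) is a variant of the rising sun argument for maximal functions. Related inequalities were used for speed scaling with deadlines in [5]. Our lower bound follows the plan of Motwani, Phillips and Torng [14], as adapted to energy in [8]: leave the algorithm with many nearly finished jobs, then send a stream of small ones. It forces ratio $\Omega(k)$ with $O(k^{5/2})$ jobs, which is the same trade-off as in the fixed-speed $\Omega(n^{2/5})$ lower bound of [7].

## 2 Definitions and Notations

An instance is a finite set of jobs. Job $j$ has a release time, a weight $w_j>0$ and a size $p_j>0$. A non-clairvoyant algorithm learns $w_j$ when $j$ is released and $p_j$ when $j$ completes. Preemption and processor sharing are free. We write $w(X)$ for the total weight of a set $X$ of jobs, and $x^+=\max(x,0)$.

**Arbitrary power model.** A *power function* $P$ has a maximum speed $T\in(0,\infty]$. It is continuous, convex and strictly increasing on the speeds up to $T$, with $P(0)=0$, and $P(s)=\infty$ for $s>T$. This class contains the one in [10]. Let $Q(x)=\max\{s:P(s)\le x\}$. Then $Q$ is continuous, concave and non-decreasing, and $x/Q(x)$ is non-decreasing.

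The online processor has a power function $\hat P\le P$, and $\hat Q\ge Q$ is defined from it in the same way. A $(1+\epsilon)$-speedup processor has $\hat P(s)=P(s/(1+\epsilon))$. Call $k\ge1$ *admissible* if

$$\hat P\big((1+k^{-3/2})s\big)\le kP(s)\quad\text{for all }s\ge0. \tag{1}$$

Any number larger than an admissible one is admissible. The steepness $\kappa$ is the infimum of the admissible numbers, or $\infty$ if there is none.

**Traditional power model.** Here $P(s)=\hat P(s)=s^\alpha$. In the bounded speed version, the offline maximum speed is $T<\infty$ and the online one is $(1+\epsilon)T$.

**Flow and energy.** A job is *active* from its release until its completion. In the online schedule, $W(t)$ is the total weight of active jobs, a right-continuous step function. The *progress* $x_j(t)$ of job $j$ is the work it has received divided by $w_j$, and its remaining work is $q_j(t)=p_j-w_jx_j(t)$. To *run* a set of jobs means to share the processor among them in proportion to their weights, so that they gain progress at the same rate. The weighted flow is $F=\int W\,dt$, and the cost $G$ is $F$ plus the energy used.

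We compare with an arbitrary offline schedule OFF of finite cost. Its speed, active weight, energy and cost are $s_o$, $W_o$, $E_o=\int P(s_o)\,dt$ and $G_o=\int W_o\,dt+E_o$. An algorithm is $c$-competitive, where $c\ge1$, if $G\le cG_o$ always holds.

**Overview of analysis.** We first convert the energy of OFF into an extra weight $\lambda(t)$, which accounts for the times when OFF was faster than the algorithm. We then charge long-lasting accumulations of jobs to $W_o+\lambda$ directly. Short-lived accumulations are charged to the period in which they were built up.

## 3 Non-clairvoyant Speed Scaling

This section proves the upper bounds. Sections 3.1 and 3.2 analyze MLY (multilevel feedback with yielding), and Section 3.3 analyzes WSETF.

Fix an admissible $k$. At the loss of an absolute constant factor, assume $k\ge2^{26}$. Set

$$\eta=k^{-3/2},\qquad \gamma=2^{-26},\qquad \delta=\gamma/\sqrt k,\qquad \ell_i=4^i\quad(i\in\mathbb Z).$$

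Note that $\eta\le\delta\le1/16$.

Each active job is on some level $i\in\mathbb Z$, and $n_i$ is the total weight on level $i$. Level $i$ is *heavy* if $n_i\ge\delta n_{i+1}$, and *light* otherwise. A job on level $i$ is *ripe* if $x_j\ge\ell_i$. Let $u_i$ be the work done on levels above $i$ since the levels $\le i$ were last all empty. In particular, $u_i=0$ while they are empty.

> **MLY.** The speed is $\hat Q(W)$. Let $i$ be the lowest occupied level.
>
> - (R1) If level $i$ is heavy, run all its jobs.
> - (R2) If level $i$ is light and has unripe jobs, run its unripe jobs.
> - (R3) If level $i$ is light, all its jobs are ripe, and level $i+1$ is heavy, run all jobs of level $i+1$.
>
> An unfinished job on any level $h$ *graduates* to level $h+1$ when its progress reaches $2\ell_h$. In addition, level $i$ is *flushed*, that is, all its jobs move to level $i+1$, in two situations.
>
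> - (F1) Running (R3) results in $u_i\ge\delta^2\ell_in_{i+1}$, because $u_i$ grows or because jobs leave level $i+1$.
> - (F2) None of (R1)–(R3) applies. Thus levels $i$ and $i+1$ are light and all jobs of level $i$ are ripe.

New jobs start below all levels. Jobs released together rise under (R1) through the empty levels beneath the other jobs. Apart from these initial ascents there are finitely many events, and MLY completes all jobs.

Simultaneous events are handled in the order completions, graduations, flush, releases. Jobs are moved one at a time, and each intermediate configuration counts as a *state*. Statements about a time $t$ exclude the countably many event times.

Every flush has a *reference state*. For (F1), it is the state in which (R3) was running just before the instant of the flush. For (F2), it is the state just before the flush. In the reference state, level $i$ is light and holds exactly the jobs to be flushed, all of them ripe. Consequently, every job enters level $i$ with progress at most $\ell_i/2$, and moves up only after reaching progress $\ell_i$.

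**Theorem 1.** *For any power functions $\hat P\le P$ and any admissible $k$, MLY is $O(k)$-competitive for weighted flow plus energy.*

**Framework of analysis.** The first lemma holds for any online schedule that completes all jobs.

**Lemma 1.** *For every $\rho\in(0,1]$ there is a measurable function $\lambda$ with $0\le\lambda\le\rho W$ and $\int\lambda\,dt\le E_o$ that has the following property. If $\lambda(t)<\rho W(t)$, and $W>\lambda(t)$ throughout $[a,t]$, then*

$$\int_a^t s_o(\tau)\,d\tau\le\int_a^tQ\big(\max(\lambda(t),\rho W(\tau))\big)\,d\tau. \tag{2}$$

*Proof.* For $\theta\ge0$ let $h_\theta=s_o-Q(\max(\theta,\rho W))$. Let $U_\theta$ be the set of times $t$ for which some $a<t$ satisfies both $W>\theta$ on $[a,t]$ and $\int_a^th_\theta>0$.

The sets $U_\theta$ shrink as $\theta$ grows, and each $t\in U_\theta$ lies in $U_{\theta'}$ for some $\theta'>\theta$. So there is a function $\Lambda\ge0$ with $U_\theta=\{t:\Lambda(t)>\theta\}$. If $T<\infty$, then $h_{P(T)}\le0$ and hence $\Lambda\le P(T)$. Put $\lambda=\min(\Lambda,\rho W)$. If $\lambda(t)<\rho W(t)$, then $t\notin U_{\lambda(t)}$, which gives (2).

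It remains to bound $\int\lambda$. On a maximal interval $[a_0,b_0)$ where $W>\theta$, let $H(t)=\int_{a_0}^th_\theta$. There, $U_\theta$ is the open set on which $H$ exceeds its running minimum. At the left end of a component of this set, $H$ equals the running minimum, and at the right end $H$ is no smaller. Summing over the components gives $\int_{U_\theta}h_\theta\ge0$.

Let $z=Q(\lambda)$, so that $P(z)=\lambda$. Fix $v\in[0,T)$ and take $\theta=P(v)$. Outside $U_\theta$ we have $z\le v$. Also, $Q(\max(\theta,\rho W))\ge\max(v,z)$. Therefore

$$\int(z-v)^+dt\le\int_{U_\theta}(s_o-v)\,dt\le\int(s_o-v)^+dt.$$

By convexity there is a non-negative measure $\nu$ on $[0,T)$ with $P(s)=\int(s-v)^+d\nu(v)$ for all feasible speeds $s$. Integrating against $\nu$ gives $\int P(z)\,dt\le E_o$. □

Given $\rho$ and a time $t$ with $\lambda(t)<\rho W(t)$, let $t_0$ be the earliest time such that $W>\lambda(t)$ throughout $[t_0,t]$. Let $S$ consist of the jobs active in OFF at time $t$ and the jobs active in the online schedule just before $t_0$. Then

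$$w(S)\le W_o(t)+\lambda(t). \tag{3}$$

Any job outside $S$ that is active online at some time in $[t_0,t]$ is released no earlier than $t_0$, and is completed by OFF by time $t$.

### 3.1 The Lead over the Offline Schedule

We begin with three properties of MLY.

**Lemma 2.**

(i) *While some level $\le i$ is occupied, no level above $i+1$ runs and no level above $i$ is flushed. Between events, $u_i\le\delta^2\ell_in_{i+1}$.*

(ii) *A ripe job runs only when its level is heavy, and then the whole level runs.*

(iii) *Suppose job $j$ is flushed from level $i$. Every job above level $i$ in the reference state was active throughout the period in which $\ell_i/2<x_j<\ell_i$.*

*Proof.* Part (ii) and the first sentence of (i) follow from the rules. While some level $\le i$ is occupied, $u_i$ can grow and $n_{i+1}$ can fall only under (R3) with lowest level $i$. If this makes $u_i\ge\delta^2\ell_in_{i+1}$, then (F1) empties the levels $\le i$. This proves (i).

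For (iii), consider a job $j'$ released before the flush at a time when $x_j>\ell_i/2$. If it joins $j$ on level $i$, it does so with smaller progress than $j$. Jobs on the same level with equal progress are treated alike, so $j'$ cannot overtake $j$ there. Nor can it be flushed from level $i$ without $j$. Thus $j'$ is not above level $i$ in the reference state. The jobs that are above level $i$ were therefore released earlier. They are still active in the reference state, where $x_j\ge\ell_i$. □

Fix $\rho$ and a time $t$ with $\lambda(t)<\rho W(t)$. For each occupied level $i$, let $A_i$ be its set of jobs, and let $\tau_i$ be the time of the last state in which the levels $\le i$ were empty. Define

$$a_i=\max(\tau_i,t_0),\qquad D_i=\int_{a_i}^t\big(\hat Q(W)-s_o\big)\,d\tau .$$

The quantity $D_i$ is the lead of MLY in work done since $a_i$. By (2), $D_i\ge0$.

**Lemma 3.** *Summing over the occupied levels at time $t$,*

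$$\sum_i\frac1{\ell_i}\Big(D_i+\sum_{j\in A_i\setminus S}q_j\Big)\le\delta^2W+11\,w(S).$$

*Proof.* Let $J_i$ be the set of jobs that are on a level $\le i$ at some time in $(a_i,t]$. The jobs of $J_i\setminus S$ are released in $[a_i,t]$ and completed by OFF by time $t$. So in $[a_i,t]$, OFF does at least $\sum_{j\in J_i\setminus S}(w_jx_j+q_j)$ work, while MLY does at most $u_i+\sum_{j\in J_i}w_jx_j$. Hence

$$D_i+\sum_{j\in A_i\setminus S}q_j\le u_i+\sum_{j\in J_i\cap S}w_jx_j .$$

Divide by $\ell_i$ and sum over $i$. By Lemma 2(i), $\sum_iu_i/\ell_i\le\delta^2W$, and every $j\in J_i$ has $x_j\le2\ell_{i+1}=8\ell_i$. So a job $j\in S$ contributes at most $8w_j(1+\frac14+\frac1{16}+\cdots)<11w_j$. □

For an active job $j$ on level $i$, let $\phi_j=\min(w_j,q_j/\ell_i)$, and let $\phi=\sum_j\phi_j$. This is the active weight with nearly finished jobs discounted.

Take $\rho=1$. Lemma 3 and (3) give $\phi\le\delta^2W+12(W_o+\lambda)$ when $\lambda<W$, and the same bound is trivial when $\lambda=W$. Therefore

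$$\int\phi\,dt\le\delta^2F+12\,G_o. \tag{4}$$

### 3.2 Excursions

Let $m$ be a power of two, possibly less than $1$. An *$(i,m)$-excursion* is a maximal sequence $I$ of consecutive states with $n_i>m$, provided that $n_i>16m$ in at least one of them. Let $b_I$ be its starting time, and define

$$B_I=m+\sum_{h\ge i+3}n_h,\qquad s_I=\hat Q(B_I/\eta),\qquad \Delta_I=\frac{\sqrt k\,m\ell_i}{s_I}.$$

By Lemma 2(i), the levels $h\ge i+3$ do not change during $I$. So $B_I$ is well defined, and $W>B_I$ throughout $I$.

At time $t$, each occupied level $i$ determines a unique $m$ with $16m<n_i\le32m$, and hence a current $(i,m)$-excursion $I$. Call the level *young* if $t-b_I<\Delta_I$, and *old* otherwise. Write $W=W_{\rm young}+W_{\rm old}$ accordingly.

**Lemma 4.** $\int W_{\rm old}\,dt\le64\gamma^2F+900k\,G_o$.

*Proof.* Applying (1) with $s=Q(\frac{x}{2k})$ gives $Q(\frac x{2k})\le\hat Q(\frac x2)/(1+\eta)\le(1-\frac\eta2)\hat Q(\frac x2)$. Since $\hat Q$ is concave and non-decreasing, $\hat Q(x)\ge(1-\frac\eta2)\hat Q(\frac x2)+\frac\eta2\hat Q(\frac x\eta)$. Thus

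$$\hat Q(x)-Q\Big(\frac x{2k}\Big)\ge\frac\eta2\,\hat Q\Big(\frac x\eta\Big)\quad\text{for all }x\ge0. \tag{5}$$

Take $\rho=\frac1{2k}$, fix $t$, and write $\lambda=\lambda(t)$. If $\lambda=\rho W(t)$, then $W_{\rm old}\le2k\lambda$. So assume $\lambda<\rho W(t)$.

First consider the levels with $B_I<2k\lambda$, and let $i$ be the lowest of them. The levels $\ge i+3$ together weigh less than $2k\lambda$. At most three other levels have $B_I<2k\lambda$, and each of them weighs at most $32B_I<64k\lambda$. The total is at most $194k\lambda$.

Now consider an old level $i$ with $B_I\ge2k\lambda$. On $[b_I,t]$ we have $\rho W>\lambda$ and level $i$ is occupied, so $b_I\ge a_i$. By (2),

$$D_i\ge\int_{a_i}^t\big[\hat Q(W)-Q(\max(\lambda,\rho W))\big]\,d\tau .$$

The integrand is non-negative, and by (5) it is at least $\eta s_I/2$ on $[b_I,t]$. Hence $D_i\ge\eta s_I\Delta_I/2=m\ell_i/(2k)$, and so $n_i\le64kD_i/\ell_i$.

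By Lemma 3 and (3),

$$W_{\rm old}\le194k\lambda+64k\big(\delta^2W+11(W_o+\lambda)\big).$$

Integrating and using $k\delta^2=\gamma^2$ proves the lemma. □

To pay for the young levels, we assign values to the work done by MLY. Let $R$ be the total weight of the running jobs. For a running job $j$, put

$$\pi_j=\phi+\delta^2W+R\,\phi_j/w_j ,$$

and give each unit of work on $j$ the *value* $\pi_j/\hat Q(W)$. Job $j$ receives work at rate $\hat Q(W)w_j/R$, so the total value grows at rate at most $2\phi+\delta^2W$. By (4),

$$\text{total value}\le3\delta^2F+24\,G_o. \tag{6}$$

The *rise* of an $(i,m)$-excursion extends from the entry into level $i$ that starts the excursion to the first entry that makes $n_i>16m$, both included. The next lemma shows that every rise is backed by valuable work.

**Lemma 5.** *For every $(i,m)$-excursion there is a set $Y$ of jobs that enter level $i$ during its rise, with $w(Y)\ge m$, such that each $j\in Y$ gains at least $\ell_{i-1}/4$ progress on level $i-1$ at times when $\pi_j\ge2^{-10}\delta m$.*

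*Proof.* Write $\ell=\ell_{i-1}$. The jobs that enter level $i$ during the rise and are still there at its end weigh more than $15m$. Split them into four sets.

- $X_1$: jobs that enter by graduation and were ripe on level $i-1$ in the state just before the rise.
- $X_2$: the other jobs that enter by graduation.
- $X_3$: jobs that enter by a flush whose reference state has weight at least $m/\delta$ on the levels $\ge i$.
- $X_4$: the other jobs that enter by a flush.

At least one of the following cases holds.

*Case 1: $w(X_1)\ge2m$.* Just before the rise, these jobs have progress in $[\ell,2\ell]$. Choose $Y\subseteq X_1$ of weight at least $m$ whose progress values differ by at most $\ell/2$.

By Lemma 2(ii), the ripe jobs of a level gain progress at the same rate. Following the execution backwards and forwards from that state, we see that the differences within $Y$ are constant from the time its least advanced job passes $\ell$ until the first job of $Y$ graduates. So while the least advanced job goes from $\ell$ to $5\ell/4$, all of $Y$ runs on level $i-1$ with progress at most $7\ell/4$. All these jobs later reach $2\ell$. Hence $\phi\ge m/4$ in this period.

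*Case 2: $w(X_2)\ge m$.* Take $Y=X_2$. Each $j\in Y$ goes from $\ell$ to $5\ell/4$ during the rise. Whenever it runs in this range, Lemma 2(ii) gives $R=n_{i-1}\ge\delta n_i>\delta m$. Also $\phi_j\ge3w_j/4$, because $j$ later reaches $2\ell$. Hence $\pi_j\ge3\delta m/4$.

*Case 3: $w(X_3)\ge m$.* Take $Y=X_3$. By Lemma 2(iii), $W\ge m/\delta$ while a job $j\in Y$ goes from $\ell/2$ to $\ell$. Hence $\pi_j\ge\delta^2W\ge\delta m$.

*Case 4: $w(X_4)\ge6m$.* Each flush contributing to $X_4$ moves weight less than $m$, since level $i-1$ is light in its reference state. Discard the flush that starts the rise, if there is one. The remaining flushes contribute at least $5m$ to $X_4$.

Each remaining flush begins in a state with $m<n_i\le16m$. It is not of type (F2), since a light level $i$ would mean $n_{i+1}>m/\delta$ in the reference state. So it is of type (F1), and it occurs with $u_{i-1}\ge\delta^2\ell m$. Only departures from level $i$ separate its reference state from the flush, so the reference state also lies within the rise. The flush therefore moves weight less than $16\delta m$.

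Cut the sequence of remaining flushes into three consecutive blocks, each contributing at least $m$ to $X_4$. Let $Y'$ and $Y$ be the contributions of the first and second blocks.

The third block has at least $1/(16\delta)$ flushes, and every flush resets $u_{i-1}$. So between the end of the second block and the end of the rise, at least $\delta\ell m/16$ work is done under (R3) on all of level $i$. The weight of that level is at most $16m$, and the jobs of $Y'$ stay on it throughout. Each job of $Y'$ thus gains progress at least $\delta\ell/256=2^{-10}\delta\ell_i$ after the second block. It follows that $\phi\ge2^{-10}\delta m$ between the ends of the first and second blocks.

The last flush of the first block empties all levels below $i$, so the jobs of $Y$ are released after it. Each of them therefore goes from $\ell/2$ to $\ell$ between the ends of the first and second blocks, as required. □

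**Lemma 6.** $\int W_{\rm young}\,dt\le2^{22}\,(3\gamma F+24k\,G_o/\gamma)$.

*Proof.* Consider an $(i,m)$-excursion $I$. We claim that each unit of the work identified in Lemma 5 has value at least $2^{-10}\delta m/s_I$. If $W\le B_I/\eta$ when the work is done, this follows from $\hat Q(W)\le s_I$. Otherwise the value is at least

$$\frac{\delta^2W}{\hat Q(W)}\ge\frac{\delta^2B_I}{\eta\,s_I}\ge\frac{\delta m}{s_I},$$

because $x/\hat Q(x)$ is non-decreasing, $\delta\ge\eta$ and $B_I\ge m$.

For each $j\in Y$, let $I$ collect a fraction $\min(1,m/w_j)$ of the value of the work done on $j$ on level $i-1$. Since $\sum_{j\in Y}\min(w_j,m)\ge m$, it collects at least $2^{-14}\delta m^2\ell_i/s_I$.

Fix $j$ and $i$. For each $m$, the entry of $j$ into level $i$ belongs to the rise of at most one $(i,m)$-excursion. The fractions for $m\le w_j$ sum to at most $2$. If $m>w_j$, then $m<n_i<17m$ just after this entry, which leaves at most five values of $m$. So the fractions sum to less than $8$. By (6), summing over all excursions,

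$$\sum_I\frac{m^2\ell_i}{s_I}\le\frac{2^{17}}\delta\,(3\delta^2F+24\,G_o).$$

Finally, $\int W_{\rm young}\,dt\le\sum_I32m\Delta_I=32\sqrt k\sum_Im^2\ell_i/s_I$. Substituting $\delta=\gamma/\sqrt k$ proves the lemma. □

*Proof of Theorem 1.* With $\gamma=2^{-26}$, Lemmas 4 and 6 give $F\le F/2+O(k)\,G_o$. Since $F$ is finite, $F=O(k)\,G_o$. The power used is $\hat P(\hat Q(W))\le W$, so $G\le2F$. □

### 3.3 Small Constants

We now combine Lemma 1 with the usual fixed-speed argument for shortest elapsed time first [12] and its weighted version [4, 13].

> **WSETF.** Let $\beta>0$. Run the active jobs of least progress, at speed $(1+\beta)Q(W)$.

**Theorem 2.** *Let $\alpha>1$ and $\epsilon>0$. For a suitable $\beta$, WSETF has the following ratios for weighted flow plus energy.*

(i) *In the traditional model it is $(1+e)(\alpha+1)$-competitive if the speed is unbounded, and $(1+e)(1+\max(\alpha,\frac1\epsilon))$-competitive with maximum speed $(1+\epsilon)T$.*

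(ii) *For any power function, it is $2(1+\frac1\epsilon)$-competitive on a $(1+\epsilon)$-speedup processor.*

*Proof.* Take $\rho=1$. We show that $W(t)\le(1+\frac1\beta)(W_o(t)+\lambda(t))$ whenever $t$ is not a release time. This is trivial if $\lambda(t)=W(t)$, so assume $\lambda(t)<W(t)$. Let $A$ be the set of active jobs. All of them have positive progress.

Take $y>0$ such that some job in $A$ has progress below $y$. Let $[a,t]$ be the longest subinterval of $[t_0,t]$ throughout which some active job has progress below $y$. Every job run in $[a,t]$ has $x_j(t)\le y$. Those outside $S$ are released in $[a,t]$ and completed by OFF by time $t$.

By (2), OFF does at most a fraction $1/(1+\beta)$ of the work that WSETF does in $[a,t]$. So in $[a,t]$, the work of WSETF on jobs outside $S$ is at most $1/\beta$ times its work on $S$. A job of $A\setminus S$ with $x_j(t)<y$ has received all its work in $[a,t]$. Hence, at time $t$,

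$$\sum_{j\in A\setminus S,\ x_j<y}w_jx_j\le\frac1\beta\sum_{j\in S,\ x_j\le y}w_jx_j .$$

For all other $y>0$ the left side is zero. Integrating against $dy/y^2$ gives $w(A\setminus S)\le w(S)/\beta$, and the claim follows from (3).

Thus $F\le(1+\frac1\beta)G_o$. For (i), take $\beta=1/\alpha$ and $\beta=\min(1/\alpha,\epsilon)$, respectively, so that the power is at most $eW$. For (ii), take $\beta=\epsilon$, so that the power is at most $W$. □

## 4 A Matching Lower Bound

**Theorem 3.** *Let $\hat P\le P$ be power functions. If $k\ge256$ is not admissible, then every deterministic non-clairvoyant algorithm has ratio $\Omega(k)$, even on jobs of equal weight. Hence every such algorithm has ratio $\Omega(\kappa)$, and none is competitive if $\kappa=\infty$.*

*Proof.* The second sentence follows from the first, since ratios are at least $1$ by definition.

Let $\eta=k^{-3/2}$, and let $s$ violate (1). All jobs will have weight $P(s)$. By changing the units of work and cost, assume $s=P(s)=1$. Then $\hat P(1)\le1$ and $\hat P(1+\eta)>k$. By convexity, $\hat P(v)\ge(k-1)(v-1-\eta)^+/\eta$ for all $v$.

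Put $g=\lfloor\sqrt k\rfloor\ge16$ and $n=g^2$, so that $\eta\le g^{-3}$. Let $s_a$ be the speed of the algorithm ALG, and call $\int_0^t(s_a-1-\eta)^+d\tau$ its *excess* at time $t$. If the excess reaches $n/4$, then ALG has used energy at least $g^7/8$. We construct an instance on which ALG pays $\Omega(g^7)$ and OFF pays $O(g^5)$.

**The rounds.** There are $g$ consecutive rounds, the first starting at time $0$. Round $r$ starts at time $b_r$ with the release of $g$ jobs. No job completes during the rounds. Round $r$ ends as soon as one of the following happens.

- (a) One of its jobs has received $2n$ work.
- (b) The time since $b_r$ exceeds the total work done on its jobs by $2n$.

If the excess reaches $n/4$ during the rounds, we stop at once and release nothing more. In either case, let $t_1$ be the time at which the rounds end. Set the size of each job to the work it has received by $t_1$, plus $1$. These sizes are consistent with everything ALG has seen.

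Let $L_r$ be the length of round $r$, and $y_r$ the work done during it on its own jobs. Then $L_r-2n\le y_r\le2gn$. So $t_1\le4g^4$ and $\eta t_1\le4g\le n/4$. Consequently, the work of ALG in any subinterval of $[0,t_1]$ exceeds the length of that interval by at most $n/2$. In particular, the total size of the jobs is at most $5g^4$.

**The cost of the rounds to OFF.** The work that ALG does by time $t_1$ on jobs outside their own rounds is at most $t_1+n/2-\sum_r(L_r-2n)\le2gn+n/2$. For $r\le r'$, the jobs of rounds $r,\dots,r'$ therefore have total size at most

$$(b_{r'}-b_r+n/2)+2gn+(2gn+n/2)+n\le b_{r'}-b_r+5gn .$$

So first-in-first-out at speed $1$, applied to any subset of these jobs, gives each job flow at most $5gn$. The total flow is at most $5g^5$, and the energy is at most $5g^4$. This finishes the proof if the excess reached $n/4$ during the rounds.

Otherwise, let $j^*$ be a job that triggered (a) in the last round that ended by (a), if there is such a round. We claim that, for every $r$, the jobs of rounds $\ge r$ other than $j^*$ receive at most $t_1-b_r-2n+n/2$ work from ALG by time $t_1$. If round $r$ ended by (b), this holds because $y_r=L_r-2n$. If it ended by (a), it holds because $j^*$ received at least $2n$ work after $b_r$.

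The total size of these jobs is thus at most $t_1-b_r$. Hence OFF can set $j^*$ aside and finish all other jobs by time $t_1$, using first-in-first-out at speed $1$.

**The stream.** Let $N=\lfloor g^5/4\rfloor$. Release a job of size $1$ at each of the times $t_1,t_1+1,\dots,t_1+N-1$. OFF runs each of them on arrival and then runs $j^*$, all at speed $1$. It finishes by time $O(g^5)$, and its total cost is $O(g^5)$.

At time $t_1$, ALG holds the $n$ jobs of the rounds, each with remaining work $1$. We may assume that its excess stays below $n/4$. Then at time $t_1+x$, for $0\le x<N$, its remaining work is at least

$$n+x-(1+\eta)x-n/4\ge n/2 .$$

No active job has more than one unit of work left, so at least $n/2$ jobs are active. The flow of ALG is at least $nN/2=\Omega(g^7)$, and the ratio is $\Omega(g^2)=\Omega(k)$. □

## 5 The Traditional and Arbitrary Power Models

By Theorems 1 and 3, the optimal deterministic non-clairvoyant ratio is $\Theta(\kappa)$. It remains to evaluate $\kappa$.

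**Corollary 1.** *Consider the traditional model with $\alpha\ge2$.*

(i) *With unbounded speed, the optimal deterministic ratio is $\Theta((\alpha/\log\alpha)^{2/3})$, both for arbitrary weights and for unit weights.*

(ii) *With maximum speed $(1+\epsilon)T$ against $T<\infty$, the optimal deterministic ratio for weighted jobs is $\Theta((\alpha/\log\alpha+1/\epsilon)^{2/3})$.*

*Proof.* In (i), condition (1) reads $\alpha\ln(1+k^{-3/2})\le\ln k$. It holds if $k^{3/2}\ln k\ge\alpha$ and fails if $k^{3/2}\ln k<\alpha/2$. So $\kappa=\Theta((\alpha/\log\alpha)^{2/3})$. When (1) fails, it fails at $s=1$, and the jobs in Theorem 3 then have weight $1$. In (ii), taking $s=T$ adds exactly the condition $k^{-3/2}\le\epsilon$. □

Call a power function *doubling* if $T=\infty$ and $\sup_{s>0}P(2s)/P(s)<\infty$.

**Corollary 2.** *Let $P$ be any power function, and consider deterministic non-clairvoyant algorithms for weighted flow plus energy.*

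(i) *Without resource augmentation, a competitive algorithm exists if and only if $P$ is doubling.*

(ii) *With a $(1+\epsilon)$-speedup processor, $0<\epsilon\le1$, the optimal ratio is $O(\epsilon^{-2/3})$. It is $\Theta(\epsilon^{-2/3})$ whenever $P$ is not doubling.*

*Proof.* If $P(cs)\le kP(s)$ for some $c>1$ and all $s$, then iterating shows that $P$ is doubling. Conversely, if $P$ is doubling, then $k=\sup_sP(2s)/P(s)$ is admissible. This proves (i).

With speedup, (1) reads $P(cs)\le kP(s)$ with $c=(1+k^{-3/2})/(1+\epsilon)$. It holds for $k=\epsilon^{-2/3}$, where $c=1$. For smaller $k$ we have $c>1$, so it can hold only if $P$ is doubling. □
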